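\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{hyperref}

\DeclareMathOperator{\kl}{KL}
\def\bbE{\mathbb{E}}
\def\bbR{\mathbb{R}}
\def\calP{\mathcal{P}}
\def\calQ{\mathcal{Q}}
\def\calL{\mathcal{L}}
\def\hP{\widehat{P}}
\def\hQ{\widehat{Q}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Between Moments and Likelihood:\\ The Inductive Bias of Wide Linear KL-GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Chaudhuri showed that a KL-GAN with a linear discriminator combines maximum likelihood with the method of moments. We ask which estimator this combination is, and whether it is consistent when both of its ingredients are. We answer both questions for a discriminator with $n$ Gaussian random features, trained on $m$ samples from a domain of size $N\gg m$, with or without model mismatch.

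Above a sharp threshold, the GAN performs maximum likelihood. Below it, the GAN minimizes a density power divergence whose data term carries a weight $\kappa$, and we give the exponent and the weight in closed form. The GAN is consistent for all admissible models if and only if $\kappa\to1$. With unconstrained weights and $n=\gamma m$, it fits a mixture of the data and the uniform distribution in which the data has weight $(1-e^{-\gamma})/\gamma$. When $n\gg m$ but $n$ stays below $2m\log(N/m)$, it maximizes a R\'enyi entropy, whatever the data. A tight constraint on the weights has the opposite effect and exaggerates modes. At a critical radius the two biases cancel, and the GAN becomes the minimum density power divergence estimator of Basu, Harris, Hjort and Jones.
\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) \cite{GPM14} fits a model by searching for a generator that a discriminator cannot tell apart from the data. The discriminator comes from a restricted class, and this class helps decide which generator is chosen. Liu and Chaudhuri \cite{LC18} described its effect through a duality theorem. For a KL-GAN whose discriminator is linear in $n$ features, their theorem writes the objective as a KL-divergence plus a moment discrepancy, joined through an intermediate distribution. They concluded that linear KL-GANs combine maximum likelihood and the method of moments.

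The intermediate distribution is the solution of an optimization problem, so the duality does not say what the combination does. The two extremes are clear. A discriminator with very small weights gives the method of moments, and one that can represent every function gives maximum likelihood. One might expect the solution to move steadily from the first to the second as the discriminator grows, and to be correct whenever both are correct. Existing statistical guarantees do not settle this. They need a discriminator that is small compared with the sample, while the passage to maximum likelihood happens when features outnumber samples.

In this paper, we compute the combination for Gaussian random features, which model a discriminator with no prior knowledge of the data. Both expectations turn out to be false. On its way from the method of moments to maximum likelihood, the GAN passes through a family of estimators with two explicit parameters, an exponent $\alpha$ and a weight $\kappa$. Only the members with $\kappa=1$ are consistent. These form a classical family in robust statistics, which was designed to connect least squares with maximum likelihood \cite{BHHJ98}. Our analysis starts from the duality of \cite{LC18} and uses the convex Gaussian min-max theorem \cite{TOH14}. The leading term of the objective is the same for every generator, so the main work is to identify the vanishing correction that selects the solution.

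The consequences are strongest when the weights of the discriminator are unconstrained. Adding features then moves the solution away from the data and towards the generator of largest entropy. This continues until the discriminator can identify the sample from its moments, at which point the solution jumps to maximum likelihood.

\section{Preliminaries}

Let $\Omega=\{1,\dots,N\}$, let $\calP(\Omega)$ be the set of distributions on $\Omega$, and let $U$ be the uniform distribution. The density of $Q\in\calP(\Omega)$ with respect to $U$ is $\rho_Q(x)=NQ(x)$. We observe $m$ independent samples from an unknown distribution $P$, with empirical distribution $\hP$. An estimator minimizes an objective $D(\hP,Q)$ over a generator class $\calQ\subseteq\calP(\Omega)$, which need not contain $P$. Vector norms are Euclidean unless marked otherwise.

\subsection{Background: Likelihood, Moments and Density Power Divergences}

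\paragraph{Maximum Likelihood and Method of Moments.} Maximum likelihood estimation (MLE) uses the objective $\kl(\hP\|Q)$. Given features $\varphi=(\varphi_1,\dots,\varphi_n)$, the generalized method of moments (GMM) uses $\norm{\bbE_{\hP}[\varphi]-\bbE_Q[\varphi]}^2$.

\paragraph{Density Power Divergences.} For $\alpha>0$, the density power divergence \cite{BHHJ98} is
\begin{align*}
d_\alpha(P,Q)=\bbE_U\left[\rho_Q^{1+\alpha}\right]-\left(1+\frac1\alpha\right)\bbE_P\left[\rho_Q^{\alpha}\right]+\frac1\alpha\bbE_U\left[\rho_P^{1+\alpha}\right].
\end{align*}
The corresponding estimator drops the last term and replaces $P$ with $\hP$. At $\alpha=1$ the divergence is the squared distance $\bbE_U[(\rho_Q-\rho_P)^2]$, and as $\alpha\to0$ it tends to $\kl(P\|Q)$. Minimizing the first term alone is the same as maximizing the R\'enyi entropy of order $1+\alpha$.

\subsection{Linear KL-GANs}

For a radius $R\in(0,\infty]$, the linear KL-GAN returns a minimizer $\hQ\in\calQ$ of
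\begin{align*}
D_R(\hP\|Q)=\sup_{\norm{a}\le R,\ b\in\bbR}\ \bbE_{\hP}\left[a^\intercal\varphi+b\right]-\bbE_Q\left[\exp(a^\intercal\varphi+b-1)\right].
\end{align*}

\begin{theorem}[\cite{LC18}, Corollaries 6 and 7, on a finite domain]\label{thm: dual}
With the convention $\infty\cdot0=0$,
\begin{align*}
D_R(\hP\|Q)=\inf_{P'\in\calP(\Omega)}\ \kl(P'\|Q)+R\,\norm*{\bbE_{\hP}[\varphi]-\bbE_{P'}[\varphi]}.
\end{align*}
\end{theorem}

\subsection{Random Features}

All limits are taken as $N\to\infty$, and $m,n,R,P,\calQ$ may depend on $N$. We fix constants $B\ge4$ and $\eta\in(0,1/3)$, and make the following assumption throughout.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(a)] The values $\varphi_j(x)$, for $j\le n$ and $x\in\Omega$, are independent standard Gaussians, independent of the sample.
\item[(b)] $N^{2/3+\eta}\le m$ and $m/N\to0$.
\item[(c)] $\rho_P\le B$, and $1/B\le\rho_Q\le B$ for every $Q\in\calQ$.
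\item[(d)] $\calQ$ is closed and contains a $(1/N)$-net of size at most $N^B$ for the distance $\max_x|\log Q(x)-\log Q'(x)|$.
\end{itemize}
\end{assumption}

Condition (d) covers classes of polynomial size, and families whose log-densities are Lipschitz in a bounded parameter of fixed dimension. We call an estimator {\em consistent} if its total variation distance from $P$ tends to $0$ in probability.

\section{Main Result}

\subsection{Additional Notations}

The behaviour of the GAN depends on $N,m,n$ and $R$ through
\begin{align*}
L=\log\frac Nm,\qquad \gamma=\frac nm,\qquad \beta=\min\{R,\sqrt\gamma\},\qquad r=\beta\sqrt\gamma,\qquad \Lambda=r-\frac{\beta^2}2.
\end{align*}
To interpret these numbers, consider the weight vector of length $\beta$ that points along $\bbE_{\hP}[\varphi]$. Its output is roughly Gaussian with variance $\beta^2$, and has mean $r$ on the sample and mean $0$ elsewhere. It therefore scores about $\Lambda$ by fitting sampling noise. An unrestricted discriminator scores $\kl(\hP\|Q)$, which is about $L$. We will see that $\Lambda=L$ separates two phases.

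Shifting or rescaling an objective does not change its minimizers, which suggests the following definition.

\begin{definition}[effective objective]
A sequence of functions $J:\calQ\to\bbR$ is an effective objective for $D$ if there are $c_N\in\bbR$ and $\sigma_N>0$, which may depend on the sample but not on $Q$, such that
\begin{align*}
\sup_{Q\in\calQ}\left|\frac{D(\hP,Q)-c_N}{\sigma_N}-J(Q)\right|\to0\quad\text{in probability.}
\end{align*}
\end{definition}

In this case every minimizer of $D$ minimizes $J$ up to an error that vanishes in probability. Both classical estimators behave well in our setting.

\begin{fact}\label{fact: ends}
MLE has effective objective $\kl(P\|Q)$. If $n\ge\eta m$, then GMM has effective objective $d_1(P,Q)$. In particular, both are consistent when $P\in\calQ$.
\end{fact}

\subsection{General Result}

\begin{theorem}\label{thm: main}
Suppose that $r\ge\eta$ and $\Lambda\le(1-\eta)L$, and let
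\begin{align}
\alpha=\min\left\{1,\frac{L-\Lambda}{\beta^2}\right\},\qquad
\kappa=\left(1+\frac1\alpha\right)^{1-\alpha}\frac{e^{\alpha r}-1}{r}\,e^{-\alpha\beta^2}.\label{eq: alpha-kappa}
\end{align}
Then the linear KL-GAN has effective objective
\begin{align}
J(Q)=\frac1{1+\kappa}\left(\bbE_U\left[\rho_Q^{1+\alpha}\right]-\kappa\left(1+\frac1\alpha\right)\bbE_{\hP}\left[\rho_Q^\alpha\right]\right).\label{eq: J}
\end{align}
If the members of $\calQ$ are permutations of one another, then $-\bbE_{\hP}[\rho_Q^\alpha]$ is also an effective objective, even when $\kappa\to0$. Both statements remain true with $P$ in place of $\hP$.
\end{theorem}

So the GAN minimizes a density power divergence in which the data is counted $\kappa$ times. The hypotheses give $\beta^2\le r\le2\Lambda\le2L$, and hence $\eta/2\le\alpha\le1$. They also give $\gamma\ge r\ge\eta$, so Fact~\ref{fact: ends} applies wherever Theorem~\ref{thm: main} does. When $r$ is small, $\alpha=1$ and $\kappa$ is close to $1$, and we are close to GMM. On the other side of the threshold we have MLE.

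\begin{theorem}\label{thm: mle}
If $\Lambda\ge(1+\eta)L$, then $\sup_{Q\in\calQ}|D_R(\hP\|Q)-\kl(\hP\|Q)|\to0$ in probability.
\end{theorem}

For $R=\infty$ the threshold is $n=2m\log(N/m)$. In that case Theorem~\ref{thm: mle} also follows from Theorem~\ref{thm: dual} and known results on sparse recovery \cite{DT09,CRPW12}, because $\hP$ is then the only distribution with its moments.

\subsection{Implication for Unconstrained Discriminators}

When $R=\infty$ we have $r=\beta^2=\gamma$ and $\Lambda=\gamma/2$, so that
\begin{align*}
\alpha=\min\left\{1,\frac L\gamma-\frac12\right\},\qquad\kappa=\left(1+\frac1\alpha\right)^{1-\alpha}\frac{1-e^{-\alpha\gamma}}\gamma.
\end{align*}

\begin{corollary}\label{cor: free}
Let $R=\infty$.
\begin{itemize}
\item[(a)] If $\gamma\to\gamma_0\in(0,\infty)$, then the GAN has effective objective
\begin{align*}
d_1\big(\kappa_0P+(1-\kappa_0)U,\ Q\big),\qquad\text{where }\kappa_0=\frac{1-e^{-\gamma_0}}{\gamma_0}.
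\end{align*}
\item[(b)] If $\gamma\to\infty$ and $\limsup\gamma/L<2$, then it has effective objective $\bbE_U[\rho_Q^{1+\alpha}]$. If also $U\in\calQ$, then $\norm{\hQ-U}_1\to0$ in probability, whatever $P$ is.
\item[(c)] If $\liminf\gamma/L>2$, then it has effective objective $\kl(P\|Q)$.
\end{itemize}
\end{corollary}

With one feature per sample, for example, the GAN fits a target in which a fraction $1/e$ of the data has been replaced by uniform noise. In case (b), if $\calQ=\{P,U\}$ and $P$ stays far from $U$, the GAN picks $U$ with probability tending to one. MLE picks $P$, and so does GMM with the same features.

\subsection{Implication for Constrained Discriminators}

A bound on the weights can reverse the bias.

\begin{corollary}\label{cor: tight}
Under the hypotheses of Theorem~\ref{thm: main}, if $r\to\infty$ and $R\le(1-\eta)\sqrt\gamma$, then the GAN has effective objective $-\bbE_P[\rho_Q^\alpha]$.
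\end{corollary}

This objective exaggerates modes. By H\"older's inequality, its minimizer over all distributions is proportional to $P^{1/(1-\alpha)}$ when $\alpha<1$, and is supported on the modes of $P$ when $\alpha=1$. Between the two biases there is a radius at which they cancel.

\begin{corollary}\label{cor: tuned}
\leavevmode
\begin{itemize}
\item[(a)] Assume the hypotheses of Theorem~\ref{thm: main}. If $\kappa\to1$, then the GAN has effective objective $d_\alpha(P,Q)$, and it is consistent whenever $P\in\calQ$. If $\kappa\not\to1$, then it is inconsistent for some one-parameter class $\calQ$ and some $P\in\calQ$ that satisfy Assumption~\ref{ass}.
\item[(b)] If $2\eta\le\gamma\le2(1-\eta)L$, then for all large $N$ there is a radius $R^*\in(\sqrt\gamma/2,\sqrt\gamma)$ at which $\kappa=1$. If also $\gamma\to\infty$, then $R^*/\sqrt\gamma\to1$, and at this radius $\alpha=\min\{1,L/\gamma-1/2\}+o(1)$.
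\end{itemize}
\end{corollary}

The radius $R^*$ depends only on $N$, $m$ and $n$. At this radius, the exponent stays near $1$ up to about $\frac23m\log(N/m)$ features. It then decreases continuously towards $0$ as the number of features approaches $2m\log(N/m)$. The tuned GAN therefore runs through the density power divergences from GMM to MLE. Table~\ref{table: phases} collects the regimes.

\begin{table}[ht]
\caption{What a linear KL-GAN with random features does}
\label{table: phases}
\vspace{0.7em}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|c|l}
Phase & Discriminator & $\kappa$ & Estimator\\\hline
$\Lambda<L$ & $R=\infty$, $\gamma$ fixed & $(1-e^{-\gamma})/\gamma$ & least squares fit to $\kappa P+(1-\kappa)U$\\
$\Lambda<L$ & $R=\infty$, $\gamma\to\infty$ & $\to0$ & maximum R\'enyi entropy\\
$\Lambda<L$ & $R=R^*$ & $1$ & minimum density power divergence\\
$\Lambda<L$ & $R\le(1-\eta)\sqrt\gamma$, $r\to\infty$ & $\to\infty$ & maximizer of $\bbE_P[\rho_Q^\alpha]$\\
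$\Lambda>L$ & any & & maximum likelihood
\end{tabular}
\end{table}

\section{Related Work}

The closest works are \cite{LBC17} and \cite{LC18}, which study the $f$-GANs of \cite{NCT16} with restricted discriminators. \cite{LBC17} shows that linear $f$-GANs match moments when the generator is able to. \cite{LC18} proves Theorem~\ref{thm: dual} and leaves the effect of a finite sample open. Related dualities appear in \cite{RRGP12,FT18,BDK22}. These results express the objective as an infimum. Theorem~\ref{thm: main} evaluates the infimum to the order at which the generator is decided.

On the statistical side, \cite{BCST20,SCZ22,KMP23} prove consistency and asymptotic normality of adversarial estimators, and \cite{AGL17,Lia21,Bir24} bound their error in terms of the complexity of the discriminator. Such results apply when the discriminator gains little from fitting sampling noise. In our setting this gain does not vanish, and we determine the bias that it causes. In econometrics it is known that many moment conditions can cause bias \cite{NS04} and inconsistency \cite{HP06}. We are not aware of an earlier result that gives \eqref{eq: alpha-kappa} or the maximum entropy regime.

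High-dimensional limits have been used to study the training dynamics of GANs \cite{WHL19}, and variational estimation of the density ratio of two Gaussians \cite{Bac26}. \cite{LDB21} finds double descent as the generator grows, whereas we grow the discriminator. Our feature model is that of \cite{OCM15}, which uses the replica method to study the distributions that match random moments of a target. That work has no sampling noise and no generator class.

Finally, our tools and limiting estimators have their own history. The convex Gaussian min-max theorem \cite{TOH14} builds on \cite{Gor88} and on work of Stojnic, and reducing its auxiliary problem to a few scalars is standard. The way a power law emerges from log-normal weights in Lemma~\ref{lem: power} is familiar from the random energy model and from sums of random exponentials \cite{Der81,BBM05}. The estimator in Corollary~\ref{cor: tuned} is due to \cite{BHHJ98}, and the one in Corollary~\ref{cor: tight} is the maximum L$q$-likelihood estimator of \cite{FY10}.

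\section{Conclusion}

We have identified the estimator that a linear KL-GAN with random features computes between the method of moments and maximum likelihood. It minimizes a density power divergence with a reweighted data term. The GAN therefore has an inductive bias even without model mismatch. The width and radius of the discriminator determine whether it flattens or sharpens the data distribution, and a suitable radius removes the bias.

Our proofs use independent Gaussian features, bounded densities, exact expectations under the generator, and $m\ge N^{2/3+\eta}$. We do not claim that the exponent $2/3$ is optimal, and we do not treat the critical window $\Lambda/L\to1$. Correlated or learned features, and other $f$-divergences, remain open.

\appendix
\section{Preliminaries for the Proofs}

We write $p,q,w\in\bbR^N$ for the probability vectors of $\hP,Q,P'$. Let $k_x=mp_x$ be the number of samples equal to $x$, and let $G$ be the $n\times N$ matrix with entries $\varphi_j(x)$. Theorem~\ref{thm: dual} becomes
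\begin{align}
D_R(\hP\|Q)=\min_{w\in\calP(\Omega)}\ \kl(w\|q)+R\norm{G(p-w)}.\label{eq: primal}
\end{align}
Set $\mu=m/N=e^{-L}$ and $\ell=\log N\ge L$, and let $Z$ be a standard Gaussian variable. Constants $c,C>0$ depend only on $B$ and $\eta$, and $N$ is always taken large enough. An event holds {\em with overwhelming probability} if it fails with probability $O(N^{-k})$ for every $k$.

\begin{theorem}[\cite{TOH14}, Theorem II.1, with the maximum taken over a ball]\label{thm: cgmt}
Let $X\subset\bbR^N$ be compact, $\phi:X\to\bbR$ be continuous, and $R<\infty$. Let $\xi\in\bbR^n$ and $g\in\bbR^N$ be independent standard Gaussian vectors, and define
\begin{align*}
A_0=\min_{z\in X}\ \phi(z)+R\norm{Gz},\qquad A=\min_{z\in X}\ \phi(z)+R\left(\norm\xi\norm z+g^\intercal z\right)_+.
\end{align*}
Then $\Pr(A_0<s)\le2\Pr(A\le s)$ for every $s\in\bbR$. If $X$ and $\phi$ are convex, then also $\Pr(|A_0-s|>t)\le2\Pr(|A-s|\ge t)$ for every $t>0$.
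\end{theorem}

\begin{fact}\label{fact: net}
$|D_R(\hP\|Q)-D_R(\hP\|Q')|\le\max_x|\log Q(x)-\log Q'(x)|$. Also, for any sequence of uniformly bounded and uniformly Lipschitz functions $h$ on $[1/B,B]$,
\begin{align*}
\sup_{Q\in\calQ}\left|\bbE_{\hP}[h(\rho_Q)]-\bbE_P[h(\rho_Q)]\right|\to0\quad\text{in probability.}
\end{align*}
\end{fact}
\begin{proof}
The first claim follows from \eqref{eq: primal}. The second follows from Hoeffding's inequality and a union bound over the net in Assumption~\ref{ass}.
\end{proof}

Let $W:[0,\infty)\to[0,\infty)$ be the Lambert function, defined by $W(u)e^{W(u)}=u$, and set
\begin{align*}
\chi(u)=W(u)+\frac{W(u)^2}2,\qquad\psi(u)=1-\frac{\chi(u)}u,\qquad\psi(0)=0.
\end{align*}

\begin{fact}\label{fact: chi}
\leavevmode
\begin{itemize}
\item[(a)] $\chi$ and $\psi$ are increasing and concave, vanish at $0$, and have $\chi'(0)=1$ and $\psi'(0)=1/2$. Hence $\log\chi(e^y)$ and $\log\psi(e^y)$ are $1$-Lipschitz in $y$.
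\item[(b)] $\psi(u)\le\chi(u)\le1+\log^2(1+u)$, and $\frac12\min\{1,u\}\le\chi(u)\le u^\theta/\theta^2$ for every $\theta\in(0,1]$.
\item[(c)] For real $q,\lambda>0$ and $s\in\bbR$,
$\min_{w\ge0}\left(w\log\frac wq-w-sw+\frac\lambda2w^2\right)=-\frac1\lambda\chi(\lambda qe^s)$.
\item[(d)] For $\theta\in(0,1)$,
\begin{align*}
\int_0^\infty\frac{\chi(u)}{u^{1+\theta}}\,du=\frac{\Gamma(1-\theta)}{\theta^{3-\theta}},\qquad
\int_0^\infty\frac{\psi(u)}{u^{1+\theta}}\,du=\frac{\Gamma(1-\theta)}{\theta(1+\theta)^{2-\theta}}.
\end{align*}
\end{itemize}
\end{fact}
\begin{proof}
Differentiating $u=We^W$ gives $\chi'(u)=e^{-W(u)}=W(u)/u$. Therefore $\psi(u)=\int_0^1(1-e^{-W(tu)})\,dt$. Since $W$ is increasing and concave, (a) follows, and so does $\psi\le W\le\chi$. The other bounds in (b) follow from $W(u)\le\log(1+u)\le u^\theta/\theta$, from $W(1)>1/2$, and from concavity. The minimizer in (c) satisfies $\log(w/q)=s-\lambda w$. So $\lambda w=W(\lambda qe^s)$, and the minimum is $-w-\lambda w^2/2$. For (d), integrate by parts twice and substitute $u=ve^v$. The two integrals become
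\begin{align*}
\frac1{\theta^2}\int_0^\infty v^{-\theta}e^{-\theta v}\,dv\qquad\text{and}\qquad\frac1{\theta(1+\theta)}\int_0^\infty v^{-\theta}e^{-(1+\theta)v}\,dv,
\end{align*}
which have the stated values.
\end{proof}

\section{Proof of Theorem \ref{thm: mle}}

Taking $w=p$ in \eqref{eq: primal} gives $D_R(\hP\|Q)\le\kl(\hP\|Q)$. For the lower bound, condition on the sample and use $D_R\ge D_\beta$. Apply the first part of Theorem~\ref{thm: cgmt} with radius $\beta$, with $z=p-w$, and with the continuous function $\min_{q\in\calQ}[\kl(w\|q)-\kl(p\|q)]$. It then suffices to show that, with probability tending to one,
\begin{align}
\kl(w\|q)+\beta\norm\xi\norm{p-w}+\beta g^\intercal(p-w)\ge\kl(p\|q)-o(1)\quad\text{for all $w$ and all $q\in\calQ$.}\label{eq: goal}
\end{align}

Let $\Omega_0$ be the support of $p$, and let $\tau=\beta^2/2+\sqrt L$. Define $v_x=\log(p_x/q_x)+\tau-\beta g_x$ on $\Omega_0$, and $v_x=0$ elsewhere. We have $p_x/q_x=k_xe^L/\rho_Q(x)$ and $\log k_x\le\sqrt{k_x}$. With probability tending to one, $\sum_{x\in\Omega_0}g_x^2\le4m$, and then for every $q\in\calQ$,
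\begin{align*}
\norm v\le\sqrt m\,(L+\log B+1+\tau+2\beta)\stackrel{(a)}{\le}\sqrt m\,r\left(1-\frac\eta4+o(1)\right).
\end{align*}
Here (a) uses $L+\beta^2/2=r-(\Lambda-L)$ and $\Lambda-L\ge\eta\Lambda/2\ge\eta r/4$, together with $\beta\le\sqrt r$ and $r\ge L\to\infty$. Since $\beta\sqrt n=\sqrt m\,r$ and $\norm\xi/\sqrt n\to1$ in probability, we get $\norm v\le\beta\norm\xi$ for all $q\in\calQ$ with probability tending to one.

On this event, put $h=\beta g+v$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq: goal} is at least
\begin{align*}
\kl(w\|q)+h^\intercal(p-w)\stackrel{(b)}{\ge}h^\intercal p-\log\sum_xq_xe^{h_x}
=\kl(p\|q)-\log\Big(1+e^{-\tau}\sum_{x\notin\Omega_0}q_xe^{\beta g_x}\Big),
\end{align*}
where (b) is the Gibbs variational inequality. The last logarithm is at most $e^{-\tau}\frac BN\sum_xe^{\beta g_x}$. This bound does not depend on $q$ and has mean $Be^{-\sqrt L}\to0$, which proves \eqref{eq: goal}.\qed

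\section{Proof of Theorem \ref{thm: main}}

Recall that $\eta\le r\le2L$ and $\beta^2/2\le r/2\le\Lambda\le(1-\eta)L$. Let $\delta=r\mu$, and for $\rho\in[0,B]$ define
\begin{align}
V(\rho)&=\rho\,\bbE\,\psi\big(\rho\delta e^{\beta^2/2+\beta Z}\big),\nonumber\\
S(\rho)&=\frac1r\left(\bbE\,\chi\big(\rho\delta e^{\Lambda+\beta Z}\big)-\bbE\,\chi\big(\rho\delta e^{\Lambda-r+\beta Z}\big)\right).\label{eq: VS}
\end{align}
We will first show that the part of $D_R(\hP\|Q)$ that depends on $Q$ is
\begin{align*}
\calL(Q)=\bbE_U[V(\rho_Q)]-\bbE_{\hP}[S(\rho_Q)],
\end{align*}
and then that $V$ and $S$ are asymptotically powers. The scale of these terms is set by
\begin{align*}
\epsilon=\bbE\,\chi\big(\delta e^{\Lambda+\beta Z}\big).
\end{align*}
We call a quantity {\em negligible} if it is $o(\epsilon/L)$.

\begin{lemma}\label{lem: size}
We have $c\mu e^{r/2}\le\epsilon\le Ce^{-\eta^2L/5}$. Each of the three expectations in the definitions of $V$ and $S$ is at most $B\epsilon$. For every fixed $k$, the quantity $\ell^k/\sqrt m$ is negligible.
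\end{lemma}
\begin{proof}
Note that $\delta e^\Lambda\le2Le^{-\eta L}\le1$. Restricting to $Z\ge0$ and using Fact~\ref{fact: chi}(b) gives $\epsilon\ge\delta e^\Lambda/4\ge\eta\mu e^{r/2}/4$. The same fact with $\theta=\eta/2$ gives
\begin{align*}
\epsilon\le\theta^{-2}(\delta e^\Lambda)^\theta e^{\theta^2\beta^2/2}\le\theta^{-2}(2L)^\theta e^{-\eta^2L/4}.
\end{align*}
The second claim follows from $\psi\le\chi$, $\beta^2/2\le\Lambda$ and $\chi(Bu)\le B\chi(u)$. The third holds because Assumption~\ref{ass}(b) gives $m^{-1/2}\le\mu N^{-3\eta/2}$.
\end{proof}

\begin{lemma}\label{lem: regular}
With probability tending to one, the sample satisfies
\begin{align}
\sum_xk_x(k_x-1)\le m\sqrt\mu\qquad\text{and}\qquad\sum_{x:\,k_x\ge2}e^{rk_x/4}\le Lm\epsilon.\label{eq: regular}
\end{align}
\end{lemma}
\begin{proof}
The first sum has mean $m(m-1)\sum_xP(x)^2\le Bm\mu$. For the second, $\Pr(k_x=k)\le(B\mu)^k/k!$ and $\mu e^{r/4}\le e^{-L/2}$. So its mean is at most $CN\mu^2e^{r/2}$, which is at most $Cm\epsilon$ by Lemma~\ref{lem: size}. Markov's inequality gives both claims.
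\end{proof}

\begin{lemma}\label{lem: expansion}
Fix a sample that satisfies \eqref{eq: regular} and a generator $Q\in\calQ$. Let $c_N=\max_{0\le\zeta\le R}(\zeta\sqrt n\norm p-\zeta^2/2)$. With overwhelming probability over the features,
\begin{align*}
D_R(\hP\|Q)=c_N+\calL(Q)+o(\epsilon/L).
\end{align*}
The bounds on the error and on the failure probability do not depend on the sample or on $Q$.
\end{lemma}
\begin{proof}
We may assume $R<\infty$. Indeed, $c_N$, $\calL$ and all the bounds below are the same for every finite $R\ge2\sqrt\gamma$, and $D_R$ increases to $D_\infty$. By \eqref{eq: primal} and Theorem~\ref{thm: cgmt}, it suffices to prove the expansion for
\begin{align*}
A=\min_{w\in\calP(\Omega)}\ \max_{0\le\zeta\le R}\ \kl(w\|q)+\zeta\left(\norm\xi\norm{p-w}+g^\intercal(p-w)\right).
\end{align*}

\paragraph{Step 1: reduction to three scalars.}
The function above is convex in $w$ and linear in $\zeta$, so the minimum and maximum can be exchanged. We remove the constraint $\sum_xw_x=1$ with a Lagrange multiplier $1+b$. There is no duality gap, because the constraint has a strictly positive solution. We also write $\norm{p-w}$ as an infimum of quadratics. This gives
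\begin{align}
A=\sup_{0\le\zeta\le R,\ b\in\bbR}\ \inf_{t>0}\ F(\zeta,b,t),\label{eq: saddle}
\end{align}
where
\begin{align*}
F=\inf_{w\ge0}\Bigg\{1+b+\sum_x\Big(w_x\log\frac{w_x}{q_x}-(1+b)w_x\Big)+\zeta g^\intercal(p-w)+\frac{\zeta\norm\xi}2\left(\frac{\norm{p-w}^2}{t\norm p}+t\norm p\right)\Bigg\}.
\end{align*}
The expression in braces is affine in $(\zeta,b)$ and jointly convex in $(w,t)$. Hence $F$ is concave in $(\zeta,b)$ and convex in $t$. Put $\hat\gamma=\norm\xi^2\norm p^2$ and $\lambda=\zeta\norm\xi/(t\norm p)$. For $\zeta>0$, applying Fact~\ref{fact: chi}(c) to each coordinate gives
\begin{align}
F=1+b+\zeta g^\intercal p+\frac{\zeta\sqrt{\hat\gamma}}2\left(t+\frac1t\right)-\Xi,\qquad
\Xi=\frac1\lambda\sum_x\chi\big(\lambda q_xe^{b+\zeta g_x+\lambda p_x}\big).\label{eq: F}
\end{align}

With overwhelming probability, $|\norm\xi-\sqrt n|\le\ell$. We condition on such a $\xi$. Let $\omega=L^{-3}$. By \eqref{eq: regular} we have $1\le m\norm p^2\le1+\sqrt\mu$. As $n\ge\eta m$, this gives $\hat\gamma=\gamma(1+o(\omega))$. Define $\hat\beta=\min\{R,\sqrt{\hat\gamma}\}$ and $y=b+\zeta^2/2$. The {\em window} is the set of $(\zeta,b,t)$ with
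\begin{align*}
\zeta\le R,\qquad|\zeta/\hat\beta-1|\le\omega,\qquad|y|\le\omega,\qquad|t-1|\le\omega.
\end{align*}
Write $\tilde r=\lambda/m$. On the window, $\zeta=\beta(1+O(\omega))$ and $\tilde r=r(1+O(\omega))$.

\paragraph{Step 2: the mean of $\Xi$ on the window.}
Let $X_x=\tilde r\mu\rho_Q(x)e^{y-\zeta^2/2+\zeta Z}$, whose mean is $\lambda q_xe^y$. The $x$-th term of the sum in \eqref{eq: F} has the law of $\chi(X_xe^{\tilde rk_x})$. Using $\chi(u)=u-u\psi(u)$ and the identity $\bbE[e^{\zeta Z-\zeta^2/2}h(Z)]=\bbE[h(Z+\zeta)]$, we obtain
\begin{align}
\bbE\,\Xi=e^y-e^y\sum_xq_x\,\bbE\,\psi\big(X_xe^{\zeta^2}\big)+\frac1{m\tilde r}\sum_{x:\,k_x\ge1}\bbE\left[\chi\big(X_xe^{\tilde rk_x}\big)-\chi(X_x)\right].\label{eq: mean}
\end{align}
The terms with $k_x\ge2$ in the last sum are non-negative. Their total contribution is at most
\begin{align*}
\frac1{m\tilde r}\sum_{x:\,k_x\ge2}\bbE\,\chi\big(X_xe^{\tilde rk_x}\big)\stackrel{(a)}{\le}\frac{C\delta^{1/5}}m\sum_{x:\,k_x\ge2}e^{rk_x/4}\stackrel{(b)}{\le}C\delta^{1/5}L\epsilon.
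\end{align*}
Here (a) uses Fact~\ref{fact: chi}(b) with $\theta=1/5$, Jensen's inequality and $\tilde r/5\le r/4$, and (b) uses \eqref{eq: regular}. Since $\delta\le2Le^{-L}$, this contribution is negligible. By \eqref{eq: regular}, the same points have $\hP$-mass at most $\sqrt\mu$. Their contribution to $\bbE_{\hP}[S(\rho_Q)]$ is therefore negligible too.

The other terms of \eqref{eq: mean} involve $X_xe^{\zeta^2}$, $X_xe^{\tilde r}$ and $X_x$. Compare these, in order, with the three arguments in \eqref{eq: VS} at $\rho=\rho_Q(x)$. The logarithms differ by $O(\omega L+\omega\sqrt L|Z|)$, which is $O(L^{-3/2})$ when $|Z|\le L$. By Fact~\ref{fact: chi}(a) and Lemma~\ref{lem: size}, the corresponding expectations over $\{|Z|\le L\}$ differ by $O(L^{-3/2}\epsilon)$.

All six arguments are at most $e^{CL+C\sqrt L|Z|}$, and $\psi(u)\le\chi(u)\le u$. So the event $\{|Z|>L\}$ contributes at most $e^{-L^2/4}$ to each expectation, which is negligible because $\epsilon\ge ce^{-L}$. Replacing the factors $e^y$ and $1/\tilde r$ in front of the two sums by $1$ and $1/r$ costs $O(\omega\epsilon)$. Thus, uniformly on the window,
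\begin{align}
\bbE\,\Xi=e^y-\calL(Q)+o(\epsilon/L).\label{eq: mean2}
\end{align}
In particular, $\bbE\,\Xi\le2$.

\paragraph{Step 3: concentration.}
By \eqref{eq: regular} and $r\le2L$, we have $rk_x\le4\ell$ for every $x$. Fix a point of the window, and let $Y_x$ be the $x$-th term of the sum in \eqref{eq: F}. Fact~\ref{fact: chi}(b) gives $0\le Y_x\le C(\ell+\sqrt\ell|g_x|)^2$.

The variables $Y_x1\{|g_x|\le\ell\}$ are independent and bounded by $C\ell^3$. Their means sum to at most $2\lambda$, so their variances sum to at most $C\lambda\ell^3$. By Bernstein's inequality, their sum is within $\sqrt\lambda\,\ell^3$ of its mean, except with probability $2\exp(-c\min\{\ell^3,\sqrt\lambda\})$. By the Cauchy--Schwarz inequality, the truncation changes each mean by at most $e^{-\ell^2/5}$. Moreover, $\max_x|g_x|\le\ell$ with overwhelming probability. Since $\lambda\ge cm$, we conclude that $|\Xi-\bbE\,\Xi|\le C\ell^3/\sqrt m$ with overwhelming probability. This is negligible by Lemma~\ref{lem: size}.

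In the coordinates $(\zeta/\hat\beta,y,t)$ the window is a box. Take a union bound over a grid of mesh $1/N$ in this box. When $\max_x|g_x|\le\ell$, Fact~\ref{fact: chi}(a) shows that $\log\Xi$ is $O(\ell^{3/2})$-Lipschitz in these coordinates. Together with \eqref{eq: mean2}, this gives $\Xi=e^y-\calL(Q)+o(\epsilon/L)$ on the whole window. Finally, $|g^\intercal p|\le\ell\norm p$ with overwhelming probability, which makes $\zeta g^\intercal p$ negligible. Therefore, with overwhelming probability and uniformly on the window,
\begin{align}
F=\left(\zeta\sqrt{\hat\gamma}-\frac{\zeta^2}2\right)+(1+y-e^y)+\zeta\sqrt{\hat\gamma}\,\frac{(t-1)^2}{2t}+\calL(Q)+o(\epsilon/L).\label{eq: local}
\end{align}

\paragraph{Step 4: the window determines $A$.}
Let $\hat r=\hat\beta\sqrt{\hat\gamma}$ and $\hat\Lambda=\hat r-\hat\beta^2/2$, and note that $\hat r\ge\eta/2$. At the centre $(\hat\beta,-\hat\beta^2/2,1)$ of the window, \eqref{eq: local} equals $\hat\Lambda+\calL(Q)+o(\epsilon/L)$. By Lemma~\ref{lem: size}, $\epsilon=o(\omega^2)$.

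For a lower bound on \eqref{eq: saddle}, fix $(\zeta,b)$ at the centre. By \eqref{eq: local}, $F$ is larger at $t=1\pm\omega$ than at $t=1$. By convexity, the infimum over $t$ is attained in $[1-\omega,1+\omega]$. Hence $A\ge\hat\Lambda+\calL(Q)-o(\epsilon/L)$.

For an upper bound, fix $t=1$ and write $\zeta=\hat\beta(1+s)$. On the window, $1+y-e^y\le-y^2/3$, and
\begin{align*}
\zeta\sqrt{\hat\gamma}-\frac{\zeta^2}2-\hat\Lambda=s(\hat r-\hat\beta^2)-\frac{s^2\hat\beta^2}2\stackrel{(a)}{\le}-\frac{\hat rs^2}2.
\end{align*}
Here (a) holds because either $\hat r=\hat\beta^2$, or else $\hat r>\hat\beta^2$ and $\hat\beta=R$, in which case $-1\le s\le0$. So $F$ is smaller than its central value wherever $\max\{|s|,|y|\}=\omega$. The segment from the centre to any $(\zeta,b)\in[0,R]\times\bbR$ outside the window passes through such a point. By concavity, $F(\zeta,b,1)$ is also smaller than the central value. Hence $A\le\hat\Lambda+\calL(Q)+o(\epsilon/L)$.

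It remains to compare $\hat\Lambda$ with $c_N$. They are the values of $u\mapsto\max_{0\le\zeta\le R}(\zeta u-\zeta^2/2)$ at $\norm\xi\norm p$ and at $\sqrt n\norm p$. This function has derivative $\min\{R,u\}$, so $|\hat\Lambda-c_N|\le2\beta\ell\norm p$, which is negligible.
\end{proof}

We now turn to the shape of $V$ and $S$. For $M\in\bbR$, define $T(M)=\bbE[e^{\beta Z-M}1\{\beta Z\le M\}]$.

\begin{lemma}\label{lem: power}
\leavevmode
\begin{itemize}
\item[(a)] Uniformly in $\beta>0$ and $M\ge1$, we have $-(\log T)'(M)=\min\{1,M/\beta^2\}+O(M^{-1/2})$.
\item[(b)] Suppose that $M\to\infty$ and $\min\{1,M/\beta^2\}\to\alpha_0\in(0,1]$. For $\Phi\in\{\chi,\psi\}$,
\begin{align*}
\frac{\bbE\,\Phi(\rho e^{\beta Z-M})}{T(M)}\to K_\Phi\,\rho^{\alpha_0}\quad\text{uniformly in $\rho\in[0,B]$.}
\end{align*}
The constants $K_\Phi\in(0,\infty)$ depend only on $\alpha_0$, and $K_\chi/K_\psi=(1+1/\alpha_0)^{2-\alpha_0}$.
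\end{itemize}
\end{lemma}
\begin{proof}
Let $z=\beta-M/\beta$. Then $T(M)=e^{\beta^2/2-M}\Pr(Z\ge z)$, so $-(\log T)'(M)=1-H(z)/\beta$, where $H$ is the hazard rate of $Z$. We use the standard bounds $z_+\le H(z)\le z_++1$ for all $z$, and $H(z)\le1/|z|$ for $z<0$. Note that $1-z_+/\beta=\min\{1,M/\beta^2\}$. If $M\le2\beta^2$, the error in (a) is at most $1/\beta\le\sqrt{2/M}$. Otherwise $z\le-M/(2\beta)$, and the error is at most $2/M$. This proves (a).

By Fact~\ref{fact: chi}, $\Phi(u)/u$ decreases from $\Phi'(0)$ to $0$. So $\Phi(u)/u=\pi([u,\infty))$ for a measure $\pi$ on $(0,\infty)$ with total mass $\Phi'(0)$ and tail $O(u^{-1}\log^2u)$. For fixed $\rho>0$,
\begin{align*}
\frac{\bbE\,\Phi(\rho e^{\beta Z-M})}{T(M)}=\int\frac{\bbE\left[\rho e^{\beta Z-M}1\{\rho e^{\beta Z-M}\le u\}\right]}{T(M)}\,d\pi(u)=\int u\,\frac{T(M+\log(u/\rho))}{T(M)}\,d\pi(u).
\end{align*}
By (a), the integrand tends to $\rho^{\alpha_0}u^{1-\alpha_0}$. For $u\le\rho$ it is at most $\rho$. For $u\ge\rho$, part (a) shows that it is eventually at most $u(u/\rho)^{-\alpha_0/2}$, which is $\pi$-integrable. Dominated convergence gives the limit, with $K_\Phi=\int u^{1-\alpha_0}d\pi(u)$. The convergence is uniform on $[0,B]$ because the functions are increasing in $\rho$ and the limit is continuous.

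If $\alpha_0=1$, then $K_\Phi=\Phi'(0)$. If $\alpha_0<1$, then $K_\Phi=(1-\alpha_0)\int_0^\infty\Phi(u)u^{-1-\alpha_0}du$. The ratio now follows from parts (a) and (d) of Fact~\ref{fact: chi}.
\end{proof}

We can now prove the theorem. Apply Lemmas~\ref{lem: regular} and~\ref{lem: expansion} with a union bound over the net in Assumption~\ref{ass}. By Facts~\ref{fact: net} and~\ref{fact: chi}(a), moving $Q$ to a nearest point of the net changes $D_R$ and $\calL$ by $O(1/N)$, which is negligible. So, with probability tending to one,
\begin{align}
\sup_{Q\in\calQ}\left|D_R(\hP\|Q)-c_N-\calL(Q)\right|=o(\epsilon/L).\label{eq: uniform}
\end{align}
We use the scale $\sigma_N=S(1)(1+\kappa)/(\kappa(1+1/\alpha))$. Let $\Delta=r-\beta^2\ge0$, so that
\begin{align}
\left(1+\frac1\alpha\right)\kappa=\left(1+\frac1\alpha\right)^{2-\alpha}\frac{1-e^{-\alpha r}}r\,e^{\alpha\Delta}.\label{eq: kappa2}
\end{align}
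It is enough to show that every subsequence has a further subsequence along which the claims hold. We may therefore assume that $\alpha\to\alpha_0\in[\eta/2,1]$, and that the same one of the two cases below holds for all $N$.

Put $M_S=L-\Lambda-\log r$ and $M_V=M_S+\Delta$. Then $\delta e^\Lambda=e^{-M_S}$ and $\delta e^{\beta^2/2}=e^{-M_V}$. For $M\in[M_S,M_S+L^{1/3}]$ we have $M=(L-\Lambda)(1+O(L^{-2/3}))$, and so $\min\{1,M/\beta^2\}=\alpha+O(L^{-2/3})$. Thus Lemma~\ref{lem: power}(b) applies to any such $M$, and Lemma~\ref{lem: power}(a) gives
\begin{align}
T(M)=(1+o(1))\,e^{-\alpha(M-M_S)}\,T(M_S).\label{eq: shift}
\end{align}
Apply Lemma~\ref{lem: power}(b) at $M_S$, with the arguments $\rho$ and $\rho e^{-r}$. Since $1-e^{-\alpha r}\ge c$, we get, uniformly in $\rho\in[0,B]$,
\begin{align}
S(\rho)=S(1)(\rho^\alpha+o(1)),\qquad S(1)=(1+o(1))\frac{1-e^{-\alpha r}}r\,\epsilon,\qquad\epsilon=(1+o(1))K_\chi T(M_S).\label{eq: S}
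\end{align}
As $r\le2L$, we have $S(1)\ge c\epsilon/L$. The error in \eqref{eq: uniform} is therefore $o(S(1))$, and hence $o(\sigma_N)$.

\paragraph{Case 1: $\Delta\le L^{1/3}$.}
Lemma~\ref{lem: power}(b) at $M_V$ gives $V(\rho)=K_\psi T(M_V)(\rho^{1+\alpha}+o(1))$. By \eqref{eq: kappa2}, \eqref{eq: shift} and \eqref{eq: S},
\begin{align*}
\frac{S(1)}{K_\psi T(M_V)}=(1+o(1))\left(1+\frac1\alpha\right)\kappa.
\end{align*}
Hence $\calL(Q)/\sigma_N=J(Q)+o(1)$, uniformly in $Q$.

\paragraph{Case 2: $\Delta>L^{1/3}$.}
Here $\kappa\to\infty$ by \eqref{eq: kappa2}. Since $\psi$ is increasing, Lemma~\ref{lem: power}(b) and \eqref{eq: shift} give
\begin{align*}
V(\rho)=O\big(T(M_S+L^{1/3})\big)=O\big(e^{-\alpha L^{1/3}}\epsilon\big)=o(S(1)).
\end{align*}
So both $\calL(Q)/\sigma_N$ and $J(Q)$ equal $-(1+1/\alpha)\bbE_{\hP}[\rho_Q^\alpha]+o(1)$, uniformly in $Q$.

\medskip
This proves that $J$ is an effective objective. If the members of $\calQ$ are permutations of one another, then $\bbE_U[V(\rho_Q)]$ does not depend on $Q$ and can be absorbed into $c_N$. The second claim then follows from \eqref{eq: uniform} and \eqref{eq: S}, with scale $S(1)$. In both claims, Fact~\ref{fact: net} lets us replace $\hP$ with $P$.\qed

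\section{Proofs of Fact \ref{fact: ends} and the Corollaries}

The divergence $d_\alpha$ is the Bregman divergence of $u^{1+\alpha}/\alpha$. For $\alpha\le1$, the second derivative of this function is at least $1/B$ on $(0,B]$. So, for distributions whose densities are at most $B$,
\begin{align}
d_\alpha(P,Q)\ge\frac1{2B}\bbE_U\left[(\rho_P-\rho_Q)^2\right]\ge\frac1{2B}\norm{P-Q}_1^2.\label{eq: bregman}
\end{align}

\begin{proof}[Proof of Fact~\ref{fact: ends}]
The claim for MLE is Fact~\ref{fact: net} with $h=\log$. For GMM, note that $\bbE[m\norm p^2]\le1+B\mu$ and $m\norm p^2\ge1$. So, with probability tending to one, $\norm{p-q}=O(m^{-1/2})$ for all $q\in\calQ$. Given the sample, $G(p-q)/\norm{p-q}$ is a standard Gaussian vector. Hence, with overwhelming probability, every $q$ in the net satisfies
\begin{align*}
\frac Nn\norm{G(p-q)}^2=N\norm{p-q}^2+O\left(\frac{N\ell}{m\sqrt n}\right)=N\norm p^2-2\bbE_{\hP}[\rho_Q]+\bbE_U[\rho_Q^2]+o(1).
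\end{align*}
With overwhelming probability, all columns of $G$ have norm at most $2\sqrt n$. Moving $q$ to the net then changes $\norm{G(p-q)}/\sqrt n$ by $O(1/N)$, so the expansion holds on all of $\calQ$. Fact~\ref{fact: net} gives the effective objective. Consistency follows from Pinsker's inequality and \eqref{eq: bregman}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: free}]
After decreasing $\eta$ if necessary, Theorem~\ref{thm: main} applies in (a) and (b), and Theorem~\ref{thm: mle} applies in (c). In (a), we have $\alpha=1$ for large $N$, and $\kappa\to\kappa_0$. Since $\bbE_U[\rho_Q]=1$, the function $\bbE_U[\rho_Q^2]-2\kappa_0\bbE_P[\rho_Q]$ differs from the stated objective by a constant. In (b), we have $\kappa\to0$. The last claim of (b) follows from \eqref{eq: bregman}, applied to the pair $(Q,U)$, because $\bbE_U[\rho_Q^{1+\alpha}]-1=\alpha\,d_\alpha(Q,U)$. Part (c) follows from Theorem~\ref{thm: mle} and Fact~\ref{fact: ends}.
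\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: tight}]
We have $\Delta=r-\beta^2\ge\eta r$ and $\alpha\ge\eta/2$. So $\kappa\to\infty$ by \eqref{eq: kappa2}, and the first term of \eqref{eq: J} vanishes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: tuned}]
If $\kappa\to1$, then \eqref{eq: J} with $P$ in place of $\hP$ equals $d_\alpha(P,Q)/2$, up to a constant and a uniform $o(1)$ term. Consistency follows from \eqref{eq: bregman}.

Now suppose that $\kappa$ stays away from $1$ along a subsequence. Let $h:\Omega\to\{-1,0,1\}$ take each of the values $1$ and $-1$ at $\lfloor N/2\rfloor$ points. Let $Q_t$ have density $1+th$, and take $\calQ=\{Q_t:0\le t\le3/4\}$ and $P=Q_{1/2}$. Let $j(t)$ be the value of \eqref{eq: J} at $Q_t$, with $P$ in place of $\hP$. The first two derivatives of $j$ are uniformly bounded, and
\begin{align*}
j'(1/2)=(1+\alpha)\,\frac{1-\kappa}{1+\kappa}\,\frac{\lfloor N/2\rfloor}N\left((3/2)^\alpha-(1/2)^\alpha\right)
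\end{align*}
stays away from $0$. So $j(1/2)-\min_tj(t)$ stays away from $0$. By Theorem~\ref{thm: main}, along the subsequence the parameter of $\hQ$ stays away from $1/2$ with probability tending to one. This proves (a).

For (b), the hypotheses of Theorem~\ref{thm: main} hold for all $R\in[\sqrt\gamma/2,\sqrt\gamma]$, and $\kappa$ is continuous in $R$. At the left and right endpoints, $\kappa$ equals
\begin{align*}
\left(1+\frac1\alpha\right)^{1-\alpha}\frac{2\sinh(\alpha r/2)}r\qquad\text{and}\qquad\left(1+\frac1\alpha\right)^{1-\alpha}\frac{1-e^{-\alpha r}}r
\end{align*}
respectively, where $\alpha$ and $r$ are evaluated at that endpoint. The first value exceeds $1$ and the second is below $1$. This is immediate when $\alpha=1$. When $\alpha<1$, it holds for large $N$ because $r\ge\beta^2>L-\Lambda\ge\eta L$ and $\alpha\ge\eta/2$. The intermediate value theorem gives $R^*$.

If $\gamma\to\infty$, then $r\to\infty$ at $R^*$, and \eqref{eq: kappa2} with $\kappa=1$ gives $\Delta=O(\log r)$. Hence $R^*/\sqrt\gamma=1-\Delta/r\to1$. Substituting this into \eqref{eq: alpha-kappa} gives the formula for $\alpha$.
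\end{proof}

\end{document}
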